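# Partial regularity of quasi-convex sets and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N,n\geqslant 2$ and let $K$ be a compact quasi-convex, or only rank-one convex, set of real $N\times n$ matrices. We show that, away from a closed set of Hausdorff and Minkowski dimension at most $Nn-2$, the set $K$ coincides near each boundary point either with a closed Lipschitz domain or with a smooth piece of the zero set of a null Lagrangian. The Hausdorff dimensions of non-empty compact quasi-convex sets form exactly the set $[0,Nn-2]\cup\{Nn-1,Nn\}$. The boundary area of $K$ and the volume gained by its tubular neighborhoods obey the same bounds in terms of the diameter as for convex sets, up to a constant depending on $N$ and $n$. As an application, if uniformly Lipschitz approximate solutions of $Du\in K$ have precompact gradients, where $K$ is any compact set, then $K$ has dimension at most $Nn-2$. This bound is attained for all $N,n\geqslant 2$.

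*Keywords:* Quasi-convex sets; Rank-one convex hull; Singular set; Null Lagrangians; Tubular neighborhoods; Compensated compactness; Hausdorff dimension

## 1. Introduction

In this paper we prove a regularity theorem which holds for every compact quasi-convex set of matrices, and we use it to find how large a set can be without supporting microstructure. Throughout, $N,n\geqslant 2$, $M^{N\times n}$ is the space of real $N\times n$ matrices, and $d=Nn$.

**Definition 1.1.** A function $f:M^{N\times n}\to\mathbb R$ is *rank-one convex* if it is convex on each line whose direction is a rank-one matrix $a\otimes b$. A continuous function $f$ is *quasi-convex* if $\int_{(0,1)^n}f(X+D\phi)\,dx\geqslant f(X)$ for all $X$ and all $\phi\in C_0^\infty((0,1)^n,\mathbb R^N)$. A set is *rank-one convex* (respectively, *quasi-convex*) if it is a sub-level set $\{f\leqslant c\}$ of a function of the corresponding kind.

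Quasi-convex sets are rank-one convex [13]. A rank-one convex set is the zero set of the non-negative rank-one convex function $(f-c)_+$, and it contains every rank-one segment whose endpoints it contains. A *null Lagrangian* is a linear combination of $1$ and the minors of a matrix [1].

We use the norm $\|X\|=\max|X_{ij}|$, and all cubes are parallel to the axes. We write $\mathcal N(A,\delta)$ for the least number of cubes of side $\delta$ covering $A$. For an entry $\gamma=(i,j)$, let $E_\gamma=e_i\otimes e_j$, let $\pi_\gamma X=X-X_\gamma E_\gamma$, and let $M_\gamma$ be the hyperplane $\{X_\gamma=0\}$.

**Definition 1.2.** Let $K\subset M^{N\times n}$ be compact. A point $X\in K$ is *regular* if, for some entry $\gamma$, the point $\pi_\gamma X$ is interior to $\pi_\gamma(K)$ in $M_\gamma$. The other points of $K$ form the *singular set* $\Sigma(K)$, which is a closed subset of $\partial K$.

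For a compact rank-one convex set $K$ we establish the following.

(a) *Size of the singular set* (Theorem 2.1). The Hausdorff, Minkowski and Assouad dimensions of $\Sigma(K)$ are at most $d-2$.

(b) *Local structure* (Theorem 3.1). Near a regular boundary point, $K$ is either the closed region on one side of a Lipschitz graph, or a hypersurface $\{\Phi=0\}$, where $\Phi$ is a null Lagrangian with non-zero gradient there.

(c) *Tubular neighborhoods* (Theorem 4.1). If $K$ lies in a cube of side $R$, then $\mathcal H^{d-1}(\partial K)\leqslant CR^{d-1}$, and the $\delta$-neighborhood $K_\delta$ satisfies $|K_\delta\setminus K|\leqslant C\delta R^{d-1}$ for $0<\delta\leqslant R$. Here $C=C(N,n)$.

(d) *Dimension gaps* (Corollary 4.1). The Hausdorff dimension of a non-empty $K$ belongs to $[0,d-2]\cup\{d-1,d\}$. Each of these values is attained by a quasi-convex set.

Two questions lead to these results.

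(i) Zhang [20, Section 3] asked how complicated a quasi-convex set can be, and studied tubular neighborhoods of such sets with his lower compensated convex transform. He pointed to two opposite phenomena. Every compact subset of a subspace without rank-one matrices is quasi-convex (see also [4]), whereas a closed hypersurface never is. His question was topological, and we treat its metric side. Statements (b) and (d) place the change from flexibility to rigidity exactly at codimension two. Every fractional dimension below $d-2$ occurs. Above $d-2$, a quasi-convex set without interior contains a piece of a hypersurface defined by minors.

(ii) Tartar's program of compensated compactness [17] asks for which sets $K$ approximate solutions of $Du\in K$ are compact. In $M^{2\times2}$ this holds for compact connected sets without rank-one connections (Šverák [16]), and these lie on two-dimensional Lipschitz graphs [19]. Faraco and Székelyhidi [6] characterized all compact sets with this property in $M^{2\times 2}$ by the absence of rank-one connections and $T_4$-configurations. For submanifolds in general dimensions, the related problem of optimal rigidity estimates is studied by Borken [5]. Theorem 4.2 gives a necessary condition in all dimensions which needs neither connectedness nor smoothness: the dimension of $K$ is at most $d-2$. This is sharp, although a subspace without rank-one matrices has dimension at most $d-\max\{N,n\}$.

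We know of no earlier bound of this kind for general compact sets. Its proof has two parts. First, a set of dimension larger than $d-2$ almost contains a product grid of dimension $d-1$ once its rows and columns are rescaled. This step is inspired by the pattern theorems of Marcus–Tardos [11] and Klazar–Marcus [10], and by the product structure of tangents to self-affine sets [2]. It uses entropy averaged over scales, as in [7,8]. Second, a rank-one convex set which almost contains such a grid has a projection with interior. The approximating points may have no rank-one connections, so the argument is self-referential in the manner of Tartar's square [18]. Finite configurations whose hulls survive perturbation appear in [9,12,14].

Section 2 carries out these two steps. Section 3 describes regular points, Section 4 contains the applications, and Section 5 gives examples showing sharpness.

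## 2. Grids and the size of the singular set

In this section we prove a quantitative form of (a).

**Definition 2.1.** Let $L\geqslant1$ and $r>0$. A point $X\in K$ is *$(L,r)$-regular* if there is an entry $\gamma$ such that
$$\{y\in M_\gamma:\ \|y-\pi_\gamma X\|\leqslant r\}\subset\pi_\gamma\big(\{Y\in K:\ |Y_\gamma-X_\gamma|\leqslant Lr\}\big).$$
We denote by $\Sigma_{L,\delta}(K)$ the set of points of $K$ which are not $(L,r)$-regular for any $r\geqslant\delta$.

Clearly $\Sigma(K)\subset\Sigma_{L,\delta}(K)$.

**Theorem 2.1.** *For every $s>d-2$ there are constants $L$ and $C$, depending only on $N,n,s$, with the following property. If $K\subset M^{N\times n}$ is compact and rank-one convex, $Q$ is a cube of side $R$, and $0<\delta\leqslant R$, then*
$$\mathcal N\big(\Sigma_{L,\delta}(K)\cap Q,\delta\big)\leqslant C(R/\delta)^s. \tag{2.1}$$
*In particular, the Assouad, upper Minkowski and Hausdorff dimensions of $\Sigma(K)$ are at most $d-2$.*

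**Remark 2.1.** The estimate fails for $s<d-2$ (Section 5). We do not know whether it holds for $s=d-2$.

A *grid* is a set $\Gamma=\{X:\ X_\gamma\in C_\gamma\text{ for all }\gamma\}$, where one of the sets $C_\gamma\subset\mathbb R$ is a single point and each of the others has $4d$ points. A sequence of sets $K_m$ *approaches* $\Gamma$ if $\operatorname{dist}(A,K_m)\to0$ for every $A\in\Gamma$. We need two lemmas.

**Lemma 2.1.** *Suppose that compact rank-one convex sets $K_m$ approach a grid $\Gamma$. Then there are $A^*\in\Gamma$ and $\rho>0$ such that, whenever $X_m\in K_m$ and $X_m\to A^*$, the point $X_m$ is $(1,\rho)$-regular in $K_m$ for all large $m$.*

**Lemma 2.2.** *Let $s>d-2$. Let $T_m,G_m$ be positive integers with $G_m\to\infty$ and $G_m/T_m\to0$. Suppose that $S_m\subset[0,1)^d$ meets at least $2^{sT_m}$ dyadic cubes of side $2^{-T_m}$. Then, along a subsequence, there are maps*
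$$(\Psi_mX)_{ij}=2^{t+\alpha_i+\beta_j}X_{ij}-k_{ij},\qquad 0\leqslant t<T_m-3G_m,\quad 0\leqslant\alpha_i,\beta_j<G_m, \tag{2.2}$$
*with integer parameters depending on $m$, such that the sets $\Psi_m(S_m)$ approach a grid.*

**Proof of Lemma 2.1.** After permuting rows and columns and translating, we have $C_{(1,1)}=\{0\}$. Write $\pi$, $M_0$, $E$ for $\pi_{(1,1)}$, $M_{(1,1)}$, $E_{(1,1)}$. For $\gamma\neq(1,1)$ list the points of $C_\gamma$ as
$$c_{\gamma,-2d}<\dots<c_{\gamma,-1}<c_{\gamma,1}<\dots<c_{\gamma,2d}.$$
For integers $1\leqslant\lambda_\gamma\leqslant2d$ define the open box
$$U(\lambda)=\prod_{\gamma\neq(1,1)}(c_{\gamma,-\lambda_\gamma},c_{\gamma,\lambda_\gamma})\subset M_0,$$
and let $B$ be the closure of $U(d,\dots,d)$. Choose positive numbers $\epsilon_m\to0$ and, for each $A\in\Gamma$, points $A_m\in K_m$ with $\|A_m-A\|\leqslant\epsilon_m$. We shall prove that
$$B\subset\pi\big(K_m\cap\{|X_{11}|\leqslant\epsilon_m\}\big)\quad\text{for all large }m. \tag{2.3}$$
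This suffices: take for $A^*$ the point of $\Gamma$ with entries $c_{\gamma,1}$, and choose $\rho$ so that $B$ contains the $2\rho$-neighborhood of $A^*$ in $M_0$.

Suppose that (2.3) fails, and pass to a subsequence along which the inclusion is false. Let $f_m^0\geqslant0$ be rank-one convex with zero set $K_m$. Such a function is continuous, and we can normalize it by
$$\max_{y\in B}\ \min_{|h|\leqslant\epsilon_m}f^0_m(y+hE)=1.$$
Put
$$f_m(X)=f^0_m(X)+X_{11}^2,\qquad g_m(y)=\min_{|h|\leqslant\epsilon_m}f_m(y+hE),\quad y\in M_0.$$
By strict convexity in $h$, the minimum is attained at a unique point $w_m(y)$, which is continuous in $y$. We call $\{y+w_m(y)E\}$ *the graph*. On the graph, $f_m=g_m\circ\pi$. Also $f_m(A_m)\to0$ for $A\in\Gamma$.

Following [3], consider the upper relaxed limit
$$g(y)=\sup\Big\{\limsup_{m\to\infty} g_m(y_m):\ y_m\to y\Big\}\in[0,+\infty].$$
It is upper semi-continuous, and our normalization gives
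$$g\leqslant1\ \text{ in }U(d,\dots,d),\qquad \sup_Bg\geqslant1. \tag{2.4}$$

*Step 1. The function $g$ is convex in each entry.* Let $V=e_i\otimes b$ with $i\geqslant2$ and $b_1\neq0$. Let $0<t<1$ and $y_m\to y$. For $(p,q)\in[-\epsilon_m,\epsilon_m]^2$ set
$$h=(1-t)p+tq,\qquad V'=\Big(e_i+\frac{q-p}{b_1}e_1\Big)\otimes b,$$
$$P=y_m+hE-tV',\qquad P'=y_m+hE+(1-t)V'.$$
Then $P_{11}=p$ and $P'_{11}=q$. By Brouwer's theorem the map $(p,q)\mapsto(w_m(\pi P),w_m(\pi P'))$ has a fixed point. For this choice $P$ and $P'$ lie on the graph, so
$$g_m(y_m)\leqslant f_m(y_m+hE)\leqslant(1-t)g_m(\pi P)+t\,g_m(\pi P').$$
Since $V'\to V$, we obtain
$$g(y)\leqslant(1-t)g(y-tV)+t\,g(y+(1-t)V).$$
By upper semi-continuity this remains true when $b_1=0$. Thus $g$ is convex in each row other than the first. By transposition it is convex in each column other than the first. Every entry except $(1,1)$ lies in one of these rows or columns.

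*Step 2. An estimate along segments issuing from the grid.* Write points of $M_0$ as $(x;Z)$, where $x\in\mathbb R^{n-1}$ is the rest of the first row and $Z$ consists of the lower $N-1$ rows. Let $A^l=(x^l;Z)$ be points of $\Gamma$ with the same lower rows. Let $V=e_i\otimes b$ with $i\geqslant2$ and $b\neq0$, and suppose that $g(A^l+V)\leqslant\mu<\infty$ for all $l$. We claim that
$$g\big((x;Z)+tV\big)\leqslant t\mu\qquad\text{for }0<t<1,\quad x\in\operatorname{int}\operatorname{conv}\{x^l\}. \tag{2.5}$$

Fix $\mu'>\mu$. Choose $\eta>0$ such that $g\leqslant\mu'$ within distance $\eta$ of each $A^l+V$. Choose a basis $b^1,\dots,b^n$ of $\mathbb R^n$ with mean $b$, such that $\|b^k-b\|<\eta$ and $b^k_1\neq0$ for all $k$. The vertices of a small generic simplex in $b+b^\perp$ with center $b$ will do.

Let $z_m\to(x;Z)+tV$ in $M_0$, and fix $l$. There are unique vectors $a^k\in\mathbb R^N$ with $a_1^k=0$ such that $z_m-A^l_m$ and $\frac tn\sum_k a^k\otimes b^k$ have the same lower rows. Moreover $a^k\to e_i$ as $m\to\infty$. Put $\ell_k=1-kt/n$ and $P_0=A_m^l$. For $k=1,\dots,n$ define successively
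$$V_k=(a^k+\tau_ke_1)\otimes b^k,\qquad Y_k=P_{k-1}+\ell_{k-1}V_k,\qquad P_k=P_{k-1}+\frac tnV_k,$$
where $\tau_k$ is chosen so that $Y_k$ lies on the graph. The intermediate value theorem allows this, since $(Y_k)_{11}$ is a non-constant affine function of $\tau_k$, while $w_m$ is bounded and continuous. We have
$$P_k=\frac{\ell_k}{\ell_{k-1}}P_{k-1}+\Big(1-\frac{\ell_k}{\ell_{k-1}}\Big)Y_k. \tag{2.6}$$
By induction $|(P_k)_{11}|\leqslant\epsilon_m$, and therefore $\tau_k\to0$. So $Y_k$ converges to a point of $M_0$ within distance $\eta$ of $A^l+V$, and $\limsup_m f_m(Y_k)\leqslant\mu'$. Since $f_m(P_0)\to0$, rank-one convexity and (2.6) give inductively
$$\limsup_{m\to\infty}f_m(P_k)\leqslant(1-\ell_k)\mu'.$$

Denote the last point $P_n$ by $P^l$. It has exactly the same lower rows as $z_m$, its first row tends to $(0,x^l)$, and $\limsup_m f_m(P^l)\leqslant t\mu'$. As $x$ is interior to $\operatorname{conv}\{x^l\}$, for large $m$ some convex combination of the $P^l$ equals $z_m+hE$ with $|h|\leqslant\epsilon_m$. The function $f_m$ is convex in the first row. Hence $\limsup_m g_m(z_m)\leqslant t\mu'$, which proves (2.5).

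*Step 3. Enlarging the box.* Suppose that all $\lambda_\gamma\geqslant2$ and that $g\leqslant\mu<\infty$ in $U(\lambda)$. Choose $\gamma_0\neq(1,1)$, and put $\lambda'_{\gamma_0}=2d$ and $\lambda'_\gamma=\lambda_\gamma-1$ for the other entries. We claim that
$$g\leqslant\theta\mu\quad\text{in }U(\lambda'), \tag{2.7}$$
where $\theta<1$ depends only on $\Gamma$.

By transposition we may assume that $\gamma_0$ is not in the first row. Let $z\in U(\lambda')$. By Step 1 it suffices to bound $g$ at the points obtained from $z$ by replacing each entry $\gamma\neq\gamma_0$ of the lower rows with one of the values $c_{\gamma,\pm\lambda'_\gamma}$. Let $z'$ be such a point, and write $c_k=c_{\gamma_0,k}$. We treat the case $z'_{\gamma_0}\geqslant(c_{-1}+c_1)/2$; the other case is symmetric.

Let $x^l$ run over the vectors with entries $c_{\gamma,\pm\lambda'_\gamma}$, $\gamma=(1,2),\dots,(1,n)$. Let $Z$ be the lower rows of $z'$ with the entry $\gamma_0$ replaced by $c_{2d}$, and let $V=(c_{-1}-c_{2d})E_{\gamma_0}$. Then $A^l=(x^l;Z)\in\Gamma$ and $A^l+V\in U(\lambda)$. Thus (2.5) applies to $z'$, with
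$$0<t=\frac{c_{2d}-z'_{\gamma_0}}{c_{2d}-c_{-1}}\leqslant1-\frac{c_1-c_{-1}}{2(c_{2d}-c_{-1})}.$$
This proves (2.7).

Now start from $\lambda=(d,\dots,d)$ and $\mu=1$, and apply (2.7) once for each of the $d-1$ entries. Before each application all $\lambda_\gamma$ are at least $2$. At the end they are all at least $2d-(d-2)>d$. Hence $g\leqslant\theta<1$ on $B$, contradicting (2.4). □

**Proof of Lemma 2.2.** We omit $m$ from $T_m$ and $G_m$. Select one point of $S_m$ in each dyadic cube of side $2^{-T}$ that it meets, and let $X$ be uniformly distributed on the selected points. We write $H$ for Shannon entropy in bits and $I$ for mutual information. For a matrix $p$ of non-negative integers let
$$[X]_p=\big(\lfloor2^{p_\gamma}X_\gamma\rfloor\big)_\gamma,\qquad h(p)=H([X]_p).$$
Let $\mathbf 1$ be the matrix of ones. Then $h(0)=0$ and $h(T\mathbf 1)\geqslant sT$. Increasing one entry of $p$ by one increases $h$ by an amount in $[0,1]$.

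Choose $t,\alpha_i,\beta_j$ independently and uniformly in the ranges (2.2), and set $p_{ij}=t+\alpha_i+\beta_j$. We denote the average over these choices by $\mathbb E$. For $k\geqslant1$, let $W$ be the array whose entry $\gamma$ consists of the $k$ binary digits of $X_\gamma$ following position $p_\gamma$. Then $H(W\mid[X]_p)=h(p+k\mathbf 1)-h(p)$. The sum over $t$ telescopes, so for fixed $k$,
$$\mathbb E\,H(W\mid[X]_p)\geqslant k\,\frac{sT-3dG-d(2G+k)}{T-3G}=k\big(s-o(1)\big). \tag{2.8}$$

Let $W'$ be the $i$th row of $W$, and let $W''$ consist of the other rows. Fix all parameters except $\alpha_i$, and put $\varphi(\alpha_i)=H(W''\mid[X]_p)\in[0,dk]$. The variable $W''$ does not depend on $\alpha_i$, and conditioning also on $W'$ amounts to replacing $\alpha_i$ by $\alpha_i+k$. Therefore
$$I(W';W''\mid[X]_p)=\varphi(\alpha_i)-\varphi(\alpha_i+k).$$
The sum over $\alpha_i$ telescopes, and we get
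$$\mathbb E\,I(W';W''\mid[X]_p)\leqslant dk^2/G. \tag{2.9}$$
The same estimate holds for each column.

Given $p$ and the value of $[X]_p$, let $\nu$ be the conditional law of all the digits of the $X_\gamma$ following the positions $p_\gamma$. This is a random probability measure on the compact space $(\{0,1\}^{\mathbb N})^d$. Let $H_k(\nu)\leqslant dk$ be the entropy of the first $k$ digits of all entries. For the same digits, let $I_k(\nu)$ be the sum of the $N+n$ mutual informations between a row or column and its complement. Both quantities are weakly continuous in $\nu$, and $I_k$ is non-decreasing in $k$.

Fix $s'\in(d-2,s)$ and $k_0$ with $(s'-d+2)k_0/2\geqslant\log_2(8d)$. Choose $k_m\to\infty$ with $k_m^2/G_m\to0$. By (2.8), the probability that $H_{k_0}(\nu)\geqslant s'k_0$ is bounded away from zero for large $m$. By (2.9), $I_{k_m}(\nu)\to0$ in probability. Hence we can select outcomes $\nu_m$ with
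$$H_{k_0}(\nu_m)\geqslant s'k_0,\qquad I_{k_m}(\nu_m)\to0.$$
Let $\Psi_m$ be the corresponding map (2.2), where $(k_{ij})$ is the selected value of $[X]_p$.

Along a subsequence $\nu_m$ converges weakly to a measure $\nu_\infty$, and $I_k(\nu_\infty)=0$ for every $k$. Under $\nu_\infty$ the rows are therefore mutually independent. So are the columns, and hence so are the entries within each row. Thus $\nu_\infty$ is the product of its $d$ marginals.

The entropies of the first $k_0$ digits of these marginals are each at most $k_0$, and their sum is at least $s'k_0$. So the two smallest add up to at least $(s'-d+2)k_0$. It follows that all marginals, with at most one exception, have at least $8d$ sequences in their support. These represent at least $4d$ real numbers. The image of $\nu_\infty$ in $[0,1]^d$ therefore has a grid in its support. It is the weak limit of the images of the $\nu_m$, which are carried by $\Psi_m(S_m)$. Hence these sets approach the grid. □

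**Proof of Theorem 2.1.** Choose an integer $T$ with $R<2^T\delta\leqslant2R$. After a dilation and a translation, $\delta=2^{-T}$ and $Q\subset[0,1)^d$. It is enough to find $L=L(N,n,s)$ such that $\Sigma_{L,2^{-T}}(K)\cap[0,1)^d$ always meets at most $L2^{sT}$ dyadic cubes of side $2^{-T}$.

If there is no such $L$, take a counterexample $(K_m,T_m)$ for each $L=m$, and put $S_m=\Sigma_{m,2^{-T_m}}(K_m)\cap[0,1)^d$. Then $2^{dT_m}>m$, so $T_m\to\infty$. Choose $G_m\to\infty$ with $G_m/T_m\to0$ and $4^{G_m}\leqslant m$, and apply Lemma 2.2.

Up to a translation, $\Psi_m$ is multiplication on the left and on the right by invertible diagonal matrices. Thus the sets $\Psi_m(K_m)$ are rank-one convex, and they approach a grid. By Lemma 2.1 there are $\rho>0$ and $X_m\in S_m$ such that $\Psi_mX_m$ is $(1,\rho)$-regular in $\Psi_m(K_m)$ for large $m$. The factors in (2.2) lie between $2^t$ and $2^{t+2G_m}$. Hence $X_m$ is $(4^{G_m},r)$-regular in $K_m$, where
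$$r=2^{-t-2G_m}\rho\geqslant2^{G_m}\rho\,2^{-T_m}\geqslant2^{-T_m}$$
for large $m$. This contradicts $X_m\in S_m$. □

## 3. Regular points and null Lagrangians

In this section we use only that $K$ contains the rank-one segments between its points.

**Theorem 3.1.** *Let $K\subset M^{N\times n}$ be compact and rank-one convex, and let $X^0\in K$ be $(L,r)$-regular with respect to the entry $\gamma$. Put $U=\{y\in M_\gamma:\ \|y-\pi_\gamma X^0\|<r/2\}$. Then*
$$\{Y\in K:\ \pi_\gamma Y\in U,\ |Y_\gamma-X^0_\gamma|\leqslant Lr\}=\{y+hE_\gamma:\ y\in U,\ w_-(y)\leqslant h\leqslant w_+(y)\},$$
*where $w_\pm$ are Lipschitz with constant at most $36dL^2$. Moreover, one of the following holds.*

(i) *$w_-<w_+$ everywhere in $U$.*

(ii) *$w_-=w_+$ in $U$, and the common graph is $\{Y:\ \pi_\gamma Y\in U,\ \Phi(Y)=0\}$, where $\Phi$ is a null Lagrangian with $\partial\Phi/\partial Y_\gamma>0$ over $U$.*

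**Remark 3.1.** At a regular point we can take $L$ so large that the restriction on $Y_\gamma$ is void. This gives statement (b) of the Introduction. Case (ii) is a local analogue of Shult's description of geometric hyperplanes of Grassmannians [15].

**Proof of Theorem 3.1.** We may assume that $\gamma=(1,1)$, $X^0=0$ and $r=1$. We write $\pi$ and $E$ as before. The set $S=K\cap\{|Y_{11}|\leqslant L\}$ contains all rank-one segments between its points. Its fiber over each $y$ with $\|y\|\leqslant1$ is therefore a non-empty interval $[w_-(y),w_+(y)]$. As $S$ is compact, $w_+$ is upper and $w_-$ is lower semi-continuous. So the parts of the cylinder $\{\|\pi Y\|\leqslant1\}$ above and below $S$ are disjoint and relatively open.

*Step 1. The Lipschitz bound.* Let $\eta=1/(6L)$, and let $V$ be a rank-one matrix with $V_{11}=-1$ and $\|\pi V\|\leqslant\eta$. For $y\in U$, the segment
$$y+w_+(y)E+\lambda V,\qquad0\leqslant\lambda\leqslant3L,$$
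starts in $S$, stays in the cylinder and ends below $S$. None of its points lies above $S$. Indeed, such a point would be followed by a point of $S$, and would then belong to $S$ itself. Hence
$$w_+(y+\lambda\pi V)\geqslant w_+(y)-\lambda. \tag{3.1}$$

For $i,j\geqslant2$ and $\sigma,\tau\in\{0,\pm\eta\}$, take $V=-(e_1+\sigma e_i)\otimes(e_1+\tau e_j)$. Then
$$\pi V=-\sigma E_{(i,1)}-\tau E_{(1,j)}-\sigma\tau E_{(i,j)}.$$
This produces the displacements $\pm\lambda\eta E_{(i,1)}$ and $\pm\lambda\eta E_{(1,j)}$. Using $(\sigma,\tau)$ and then $(-\sigma,-\tau)$ produces $\pm2\lambda\eta^2E_{(i,j)}$. For small $\lambda$, (3.1) now shows that $w_+$ is locally Lipschitz in each entry with constant $\eta^{-2}$. The asserted bound follows, as $U$ is a cube. For $w_-$ we replace $S$ by $-S$.

*Step 2. The dichotomy.* Put $F_\pm(Y)=Y_{11}-w_\pm(\pi Y)$ and $S_0=\{Y:\ \pi Y\in U,\ F_+(Y)=F_-(Y)=0\}$. The set $\pi(S_0)=\{w_+=w_-\}$ is closed in $U$. We show that it is open.

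Let $a\in\mathbb R^N$ have $a_1=1$ and be close to $e_1$. By Step 1, both $F_\pm$ increase at rate at least $1/2$ in the direction $a\otimes e_1$. Let $X\in S_0$, and let $b\in\mathbb R^n$ be small, with $b_1=0$. On each of the two lines
$$\lambda\mapsto X+a\otimes(\pm b+\lambda e_1),$$
the functions $F_+$ and $F_-$ have one zero each over $U$, with $|\lambda|\leqslant C\|b\|$. The segment between these two zeros lies in $S$.

The set $S\cap(X+a\otimes\mathbb R^n)$ is convex, and over $U$ it meets the middle line $X+\mathbb R\,a\otimes e_1$ only at $X$. Taking midpoints, we see that both segments are single points. Thus
$$X+a\otimes(b+\lambda e_1)\in S_0\quad\text{for some }|\lambda|\leqslant C\|b\|. \tag{3.2}$$
The smallness required of $b$ is locally uniform in $X$. The same argument in the first column shows that, for small $c\in\mathbb R^N$ with $c_1=0$,
$$X+(c+\lambda e_1)\otimes e_1\in S_0\quad\text{for some }\lambda. \tag{3.3}$$

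Choose a basis of $\mathbb R^N$ consisting of vectors $a$ as above. By $N$ moves (3.2) we can make any prescribed small change in columns $2,\dots,n$, at the cost of a small change in the first column. A move (3.3) then gives the entries $(i,1)$, $i\geqslant2$, any prescribed nearby values. So $\pi(S_0)$ is open. Hence either (i) holds or $w_+=w_-=:w$ in $U$. We assume the latter from now on.

*Step 3. Smoothness of $w$.* Write
$$X=\begin{pmatrix}h&y^T\\x&Z\end{pmatrix},\qquad x\in\mathbb R^{N-1},\quad y\in\mathbb R^{n-1}.$$
Since $S$ is convex in the first row and in the first column, $w$ is affine in $y$ and affine in $x$. Thus
$$w(x,y,Z)=c(Z)+p(Z)\cdot x+q(Z)\cdot y+x\cdot B(Z)y,$$
where $\mathbf c=(c,p,q,B)$ is Lipschitz in $Z$. Put $F(X)=h-w(x,y,Z)$.

Fix $a\in\mathbb R^{N-1}$ and $b\in\mathbb R^{n-1}$, and let
$$V=(\sigma,a)\otimes(\tau,b),\qquad Z_\lambda=Z+\lambda a\otimes b,\qquad\mu(\lambda)=\lambda\big(1-\lambda\,a\cdot B(Z_\lambda)b\big).$$
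If $\pi X\in U$ and $F(X)=0$, expansion gives, for small $\lambda>0$,
$$F(X+\lambda V)=\mu(\lambda)P_\lambda(\sigma,\tau). \tag{3.4}$$
Here $P_\lambda(\sigma,\tau)-\sigma\tau$ is affine in $(\sigma,\tau)$. Its coefficients are bounded independently of $\lambda$, because $\mathbf c$ is Lipschitz. So the zero set of $P_\lambda$, a hyperbola or a pair of crossing lines, contains three non-collinear points in a fixed bounded square.

For each of these points and small $\lambda$, both $X$ and $X+\lambda V$ lie in $S$, and hence so does the segment between them. The affine function $P_{\lambda'}-P_\lambda$ therefore vanishes at all three points when $0<\lambda'<\lambda$. We conclude that $P_\lambda=P$ is independent of $\lambda\in(0,\lambda_0)$. The number $\lambda_0$ can be chosen locally uniformly in $X$.

Put $\sigma=\tau=0$ in (3.4), use two values $\lambda_1,\lambda_2$, and eliminate $P(0,0)$. Since $\mu$ does not depend on $(x,y)$, we get
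$$\mathbf c(Z)=\frac{\mu(\lambda_2)\mathbf c(Z_{\lambda_1})-\mu(\lambda_1)\mathbf c(Z_{\lambda_2})}{\mu(\lambda_2)-\mu(\lambda_1)}. \tag{3.5}$$
The denominator is non-zero when $\lambda_1$ is small and $\lambda_2/\lambda_1$ is near $2$.

Take $a\otimes b$ to be a coordinate matrix. As $Z$ varies locally, keep the corresponding entry of $Z_{\lambda_1}$ and of $Z_{\lambda_2}$ fixed. Then (3.5) expresses $\mathbf c(Z)$ as a smooth function of that entry of $Z$ and of the values of $\mathbf c$ on two hyperplanes where the entry is frozen. By induction on the number of entries allowed to vary, $\mathbf c$ is smooth.

*Step 4. Construction of $\Phi$.* Write $B(a,b)=a\cdot B(Z)b$. Differentiating (3.4) once and twice at $\lambda=0$ gives
$$D^2F(V,V)=-2B(a,b)\,DF\cdot V. \tag{3.6}$$
Neither side depends on $h$, so this holds whenever $\pi X\in U$. Every rank-one matrix is of the form $V$.

Let $\partial_{a\otimes b}$ denote the derivative in $Z$ along $a\otimes b$. The coefficient of $\sigma$ in (3.6) gives
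$$\partial_{a\otimes b}(b\cdot D_yw)=-B(a,b)\,b\cdot D_yw.$$
Differentiating in $x$ along $a'$, we see that
$$\Theta(a,b;a',b'):=\partial_{a\otimes b}B(a',b')+B(a,b)B(a',b')$$
vanishes when $b'=b$. The coefficient of $\tau$ shows in the same way that it vanishes when $a'=a$. So $\Theta$ changes sign when $a,a'$ are exchanged, and also when $b,b'$ are exchanged. It is therefore unchanged when both exchanges are made.

This says that $B$ is curl free. On the cube $\{\|Z\|<1/2\}$ we can thus write $B=D\log\psi$ with $\psi>0$. Furthermore,
$$D^2\psi(a\otimes b,a\otimes b)=\psi\,\Theta(a,b;a,b)=0.$$
Set $\Phi=\psi(Z)F$. By (3.6),
$$D^2\Phi(V,V)=2\psi B(a,b)\,DF\cdot V+\psi D^2F(V,V)=0$$
for all rank-one $V$.

It is classical that $\Phi$ is then a null Lagrangian. Indeed, by polarization $D^2\Phi(a^1\otimes b^1,a^2\otimes b^2)$ is alternating in the $a$'s and in the $b$'s. The same follows for each $D^k\Phi$. These derivatives therefore vanish for $k>\min\{N,n\}$, and Taylor's formula writes $\Phi$ as a combination of $1$ and minors. Finally $\partial\Phi/\partial h=\psi>0$, and $\Phi$ has the same zeros as $F$ over $U$. □

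## 4. Tubular neighborhoods and differential inclusions

We now combine Theorems 2.1 and 3.1. Let $K_\delta=\{X:\ \operatorname{dist}(X,K)\leqslant\delta\}$.

**Theorem 4.1.** *There is $C=C(N,n)$ such that every compact rank-one convex set $K\subset M^{N\times n}$ contained in a cube of side $R$ satisfies*
$$\mathcal N(\partial K,\delta)\leqslant C(R/\delta)^{d-1},\qquad|K_\delta\setminus K|\leqslant C\delta R^{d-1}\qquad(0<\delta\leqslant R).$$
*Moreover, $\partial K$ is countably $\mathcal H^{d-1}$-rectifiable and $\mathcal H^{d-1}(\partial K)\leqslant CR^{d-1}$.*

An *approximate solution* of $Du\in K$ is a bounded sequence $u_k$ in $W^{1,\infty}((0,1)^n,\mathbb R^N)$ with $\operatorname{dist}(Du_k,K)\to0$ in measure. A compact set $K$ has the *compactness property* if, for every approximate solution, a subsequence of $Du_k$ converges in measure.

We use the following known fact [13, Th. 4.10]. For compact $K$, the zero set of the quasi-convex envelope of $\operatorname{dist}^2(\cdot,K)$ consists of the constant matrices which are weak-$*$ limits of gradients of approximate solutions. In particular, a set with the compactness property is quasi-convex.

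**Theorem 4.2.** *If a compact set $K\subset M^{N\times n}$ has the compactness property, then*
$$\mathcal N(K\cap Q,\delta)\leqslant C(N,n,s)(R/\delta)^s$$
*for every $s>d-2$, every cube $Q$ of side $R$ and $0<\delta\leqslant R$. In particular, $\dim_HK\leqslant d-2$.*

**Corollary 4.1.** *The Hausdorff dimensions of the non-empty compact quasi-convex subsets of $M^{N\times n}$ form exactly the set $[0,d-2]\cup\{d-1,d\}$. The same holds for rank-one convex sets.*

The *rank-one convex hull* $K^{rc}$ of a compact set $K$ consists of all $X$ such that $f(X)\leqslant\max_Kf$ for every rank-one convex function $f$.

**Corollary 4.2.** *Let $K\subset M^{N\times n}$ be non-empty and compact. Either $K^{rc}$ has an interior point, or $K$ is covered by a set of Hausdorff dimension at most $d-2$ together with the zero sets of countably many non-constant null Lagrangians.*

**Proof of Theorem 4.1.** As before, we may assume that $\delta=2^{-T}$ and $K\subset[0,1)^d$. Take $L$ from Theorem 2.1 for $s=d-3/2$, and put $S_k=\Sigma_{L,2^{-k}}(K)$. These sets decrease with $k$, and $S_0=K$.

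Let $k<T$. By (2.1), $S_k\setminus S_{k+1}$ is covered by $C2^{sk}$ cubes of side $2^{-k-2}$ centered at its own points. Each center is $(L,r)$-regular for some $r\geqslant2^{-k-1}$. By Theorem 3.1, the part of $\partial K$ in such a cube lies on two graphs with Lipschitz constant at most $36dL^2$. It is therefore covered by $C2^{(T-k)(d-1)}$ cubes of side $2^{-T}$. Adding a cover of $S_T$, we obtain
$$\mathcal N(\partial K,2^{-T})\leqslant C2^{sT}+C2^{T(d-1)}\sum_{k=0}^{T-1}2^{-k/2}\leqslant C2^{T(d-1)}.$$
The two measure bounds follow, since $K_\delta\setminus K$ lies in the $\delta$-neighborhood of $\partial K$. Finally, $\mathcal H^{d-1}(\Sigma(K))=0$, and $\partial K\setminus\Sigma(K)$ lies on countably many Lipschitz graphs. □

**Proof of Theorem 4.2.** The set $K$ is quasi-convex, hence rank-one convex. It has no rank-one connections, because a simple laminate would violate compactness. On the other hand, both cases of Theorem 3.1 produce a rank-one segment in $K$. In case (i) it is parallel to $E_\gamma$. In case (ii) it exists because $w$ is affine in the other entries of the row of $\gamma$. Thus $K=\Sigma(K)$, and Theorem 2.1 applies. □

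**Proof of Corollary 4.1.** Let $K$ be compact and rank-one convex with $\dim_HK>d-2$. Then $K$ has a regular point, so some projection $\pi_\gamma(K)$ has interior and $\dim_HK\geqslant d-1$. If $K$ has an interior point, its dimension is $d$. Otherwise $K=\partial K$, and its dimension is $d-1$ by Theorem 4.1. Convex sets realize the values $d-1$ and $d$. Example 5.1 realizes the others. □

**Proof of Corollary 4.2.** The hull $K^{rc}$ is compact. Its complement is a countable union of open sets $\{f_k>\max_Kf_k\}$ with $f_k$ rank-one convex. For small enough $\epsilon_k>0$, the series $\sum_k\epsilon_k(f_k-\max_Kf_k)_+$ converges locally uniformly to a rank-one convex function with zero set $K^{rc}$. So Theorems 2.1 and 3.1 apply to $K^{rc}$. If it has no interior, case (ii) holds at each regular point, and countably many of the resulting neighborhoods cover all regular points. □

## 5. Examples

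The first example shows that $d-2$ cannot be lowered in Theorems 2.1 and 4.2. The others concern the form of the conclusions and the hypotheses.

**Example 5.1.** *For each $\sigma\in[0,d-2]$ there is a compact set of Hausdorff dimension $\sigma$ with the compactness property.*

Let $q=d-2$ and
$$W=\{X\in M^{N\times n}:\ X_{11}=X_{22},\ X_{12}=-X_{21}\}.$$
Choose linear coordinates $\xi_1,\dots,\xi_q$ on $W$ with $\xi_1=X_{11}$, and a set $J\subset\mathbb N$ of density $\sigma/q$. We define $K\subset W$ by prescribing the binary digits of $\xi_1,\dots,\xi_q\in[0,1]$.

Enumerate all digits of $\xi_2,\dots,\xi_q$ in one sequence $\omega_2,\omega_3,\dots$. For $k\geqslant2$, require the digits of $\xi_1$ at positions $k^2,k^2+1,k^2+2$ to be $\omega_k,0,1$. Every other digit of every coordinate is free if its position lies in $J$, and is zero otherwise. The resulting set $K$ is compact.

The first $T$ digits of all coordinates take at most $2^{\sigma T+o(T)}$ values. If the free digits are independent fair bits, each value has probability at most $2^{-\sigma T+o(T)}$. By the mass distribution principle, $\dim_HK=\sigma$.

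On $K$, the number $\xi_1$ has a unique binary expansion, which determines the whole point. Hence there is a continuous map $\varphi:\mathbb R\to M^{N\times n}$ with $X=\varphi(X_{11})$ for $X\in K$.

Let $u_k$ be an approximate solution, and pass to a subsequence with weak-$*$ limit $u$. Then $Du\in W$ almost everywhere. Let $B$ be the upper left $2\times2$ block of $D(u_k-u)$. Its Euclidean norm satisfies
$$|B|^2=2\det B+(B_{11}-B_{22})^2+(B_{12}+B_{21})^2.$$
The integral of the first term tends to zero by weak continuity of minors. The integrals of the other two tend to zero because $K\subset W$. So $\partial_1u_k^1$ converges in $L^2$. Since $Du_k-\varphi(\partial_1u_k^1)\to0$ in measure, $Du_k$ converges in measure.

Thus $K$ has the compactness property. In particular it is quasi-convex, and $\Sigma(K)=K$ by the proof of Theorem 4.2.

**Example 5.2.** For a null Lagrangian $\Phi$, the set $\{\Phi=0,\ \|X\|\leqslant R\}$ is the zero set of the quasi-convex function $|\Phi(X)|+(\|X\|-R)_+$. So every hypersurface allowed in Theorem 3.1(ii) occurs locally in a quasi-convex set. In case (i), Lipschitz regularity cannot be improved to $C^1$ on any open part of the boundary, as a convex body with a dense set of corners shows.

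**Example 5.3.** Theorem 2.1 is false for compact sets which merely contain the rank-one segments between their points. A small generic perturbation of $\delta\mathbb Z^d\cap[0,1]^d$ has no rank-one connections. It consists of singular points, and its covering number at scale $\delta$ is of order $\delta^{-d}$.

The theorem is also false for zero sets of functions which are only convex in each entry. Let $P$ be the orthogonal projection onto the hyperplane $\{\sum_\gamma X_\gamma=0\}$, and let $K$ be any non-empty compact subset of this hyperplane. As in the proof of [20, Th. 3.5], put
$$f(X)=C^l_{2,\lambda}\big(\operatorname{dist}^2(\cdot,K)\big)(PX)+|X-PX|^2,\qquad\lambda=\frac1{d-1}.$$
Here distances are Euclidean, and the lower transform $C^l_{2,\lambda}(g)$ is the convex envelope of $g+\lambda|\cdot|^2$, minus $\lambda|\cdot|^2$, taken in the hyperplane. The quadratic form $|X-PX|^2-\lambda|PX|^2$ vanishes at each $E_\gamma$, so $f$ is convex in each entry. It is non-negative, and its zero set is $K$ by [20, Th. 3.1]. Thus every dimension between $d-2$ and $d-1$ occurs for this weaker convexity.
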